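# A Short Convergence Proof for the Stochastic Primal Dual Coordinate Method with Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Shibagaki and Takeuchi (2017) that the Stochastic Primal Dual Coordinate (SPDC) method has an accelerated linear rate under arbitrary sampling probabilities. The constants are unchanged, and every mini-batch size is covered. One summation by parts eliminates the primal increments, and one Cauchy–Schwarz inequality bounds what remains. The same argument proves their faster rate for mini-batch size one, without their cap on the probabilities. For larger mini-batches we show that this faster rate is false as stated, and we prove a corrected version.

## 1 Introduction

This paper concerns the regularized empirical risk minimization problem

$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i\in[n]} f_i(x_i^\top w)+\lambda g(w). \tag{1}$$

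Here $\lambda>0$, each $f_i:\mathbb R\to\mathbb R$ is convex and $1/\gamma$-smooth, and $g:\mathbb R^d\to\mathbb R$ is 1-strongly convex. The nonzero vectors $x_i$ are the rows of $X\in\mathbb R^{n\times d}$, and $\|\cdot\|$ is the Euclidean norm. The conjugates $f_i^*$ are $\gamma$-strongly convex. The primal and dual solutions $w^*,\alpha^*$ satisfy the usual optimality conditions

$$\tfrac1nX^\top\alpha^*\in\lambda\,\partial g(w^*),\qquad x_i^\top w^*\in\partial f_i^*(-\alpha_i^*)\quad(i\in[n]). \tag{2}$$

SPDC (Zhang and Xiao, 2015) solves (1) by alternating a proximal step on a random set of dual coordinates with a proximal step on $w$. Shibagaki and Takeuchi (2017), cited below as ST, analyzed it for arbitrary sampling probabilities. Their main result is their Theorem 4. Their Theorem 5 asserts a faster rate under further restrictions.

The existing proofs for SPDC and its relatives share two devices (Table 1). They introduce a *virtual update* of all dual coordinates and convert it into the actual update through moment identities. They also carry a potential with a bilinear *cross term*, which needs its own lower bound before any convergence follows.

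Table 1: Devices used in analyses with arbitrary sampling. ESO stands for expected separable overapproximation.

| Analysis | Method | Virtual update | Potential with cross term | ESO |
|---|---|---|---|---|
| ST | SPDC | yes | yes | no |
| Chambolle et al. (2018) | SPDHG | yes | yes | yes |
| Alacaoglu et al. (2019) | serial SPDHG | yes | yes | no |
| This paper | SPDC | no | no | no |

**Our contributions** Our main contribution is a proof of Theorem 4 of ST that uses neither device (§3). It also gives their Theorem 5 for mini-batch size $a=1$, for every proper distribution.

Our second contribution concerns the statements themselves (§4). Theorem 5 of ST is false for every $a\ge2$, and we replace it by a valid bound. Moreover, the pseudocode of ST samples with replacement, whereas their analysis selects coordinate $i$ with probability exactly $ap_i$. We follow their analysis, and show that the stated rate is false under the other reading.

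Proofs are collected in Appendix A. The entire convergence proof is §A.1 and §A.2.

## 2 Related Works

We first fix the sampling model.

**Definition 1** (Sampling). *Let $a\in[1,n]$ and $p\in(0,1/a]^n$. Random sets $K_1,K_2,\ldots\subseteq[n]$ form an $(a,p)$-sampling if $\Pr(i\in K_t\mid K_1,\ldots,K_{t-1})=ap_i$ for all $i$ and $t$.*

When $p$ is a probability vector, $a$ is the expected mini-batch size. Nothing is assumed about the dependence between coordinates.

### 2.1 Uniform and data-driven sampling

SPDC is a randomized form of the method of Chambolle and Pock (2011). Zhang and Xiao (2015) analyzed it for uniform mini-batches, and for single coordinates drawn with probabilities depending on $\|x_i\|$. Zhu and Storkey (2015) introduced coordinate-wise step sizes, and Lan and Zhou (2018) developed a related method with Bregman dual steps. The proximal inequality and the summation with geometric weights that we use are standard in these works.

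### 2.2 Arbitrary sampling

Quartz (Qu et al., 2015) has a non-accelerated rate under arbitrary sampling. ST obtained an accelerated rate by extending the proof of Zhang and Xiao. Chambolle et al. (2018) treated arbitrary sampling for the stochastic primal-dual hybrid gradient method (SPDHG). Later work on it includes Alacaoglu et al. (2019), Gutiérrez et al. (2022), and the doubly stochastic variant of Xiao and Liu (2026). SPDHG extrapolates differently from SPDC, so its theorems do not directly cover Algorithm 1 below.

### 2.3 Gradient variation

In online learning, regret can be bounded by the variation of successive gradients (Chiang et al., 2012). In a game, this variation cancels against the movement of the other player (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Wang and Abernethy (2018) derive accelerated methods from such games. We borrow this cancellation idea, but use no result of those papers.

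## 3 SPDC with arbitrary sampling

**Algorithm 1:** SPDC with non-uniform sampling (ST).
Start from $w^0,\alpha^0$, with $\bar w^0=w^0$. For $t=1,2,\ldots$, draw $K_t$, keep $\alpha_i^t=\alpha_i^{t-1}$ for $i\notin K_t$, and set

$$\begin{aligned}
\alpha_i^t&=\operatorname*{argmin}_{\beta}\Big\{f_i^*(-\beta)+\beta\langle x_i,\bar w^{t-1}\rangle+\frac{np_i}{2\sigma_i}(\beta-\alpha_i^{t-1})^2\Big\}&&(i\in K_t),\\
\bar\alpha_i^t&=\alpha_i^{t-1}+\frac{\alpha_i^t-\alpha_i^{t-1}}{ap_i}&&(i\in[n]),\\
w^t&=\operatorname*{argmin}_{w}\Big\{\lambda g(w)-\frac1n\langle X^\top\bar\alpha^t,w\rangle+\frac{\|w-w^{t-1}\|^2}{2\tau}\Big\},\\
\bar w^t&=w^t+\theta(w^t-w^{t-1}).
\end{aligned}$$

This is the iteration analyzed in Appendix A.1 of ST. Their pseudocode has an extra factor $1/n$ in the increment of $\bar\alpha$, a misprint that is absent from their analysis.

We measure progress by the weighted squared distance

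$$N_t:=\Big(\frac1{2\tau}+\lambda\Big)\|w^t-w^*\|^2+\sum_{i\in[n]}\omega_i(\alpha_i^t-\alpha_i^*)^2,\qquad \omega_i:=\frac1{2a\sigma_i}+\frac{\gamma}{anp_i}.$$

Its initial value $N_0$ is exactly the constant $\Delta_0$ of ST.

**Lemma 2.** *Run Algorithm 1 with an $(a,p)$-sampling such that $|K_t|\le m$ for all $t$. Suppose that $\tau,\sigma_i>0$ and $\theta\in(0,1)$ satisfy, for every $i$,*

$$4m\tau\sigma_i\|x_i\|^2\le a(np_i)^2,\qquad \frac1{1-\theta}\ge\max\Big\{1+\frac1{2\tau\lambda},\ \frac1{ap_i}+\frac n{2a\sigma_i\gamma}\Big\}. \tag{3}$$

*Then, for every $T\ge0$,*

$$\mathbb E\Big[N_T-\sum_{i\in[n]}\frac{(\alpha_i^T-\alpha_i^*)^2}{4a\sigma_i}\Big]\le\theta^TN_0.$$

The two parameter choices of ST belong to one family. For $s>0$, put $\underline R:=\min_i p_i/\|x_i\|$ and

$$\tau=\frac{sa\underline R}2\sqrt{\frac\gamma\lambda},\qquad \sigma_i=\frac{snp_i}{2\|x_i\|}\sqrt{\frac\lambda\gamma},\qquad \theta=1-\frac1{M_s},\qquad M_s:=\max_{i\in[n]}\Big(\frac1{ap_i}+\frac{\|x_i\|}{sap_i\sqrt{\gamma\lambda}}\Big). \tag{4}$$

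The values $s=1$ and $s=\sqrt n$ give the parameters of their Theorems 4 and 5, respectively.

**Theorem 3** (Theorem 4 of ST). *For any $(a,p)$-sampling, Algorithm 1 with the parameters (4) and $s=1$ satisfies $\mathbb E\|w^T-w^*\|^2\le\varepsilon$ whenever*

$$T\ge\max_{i\in[n]}\Big(\frac1{ap_i}+\frac{\|x_i\|}{ap_i\sqrt{\gamma\lambda}}\Big)\log\frac{N_0/((2\tau)^{-1}+\lambda)}{\varepsilon}.$$

A bound on the size of the mini-batches permits longer steps.

**Theorem 4.** *For any $(a,p)$-sampling with $|K_t|\le a$, Algorithm 1 with the parameters (4) and $s=\sqrt{n/a}$ satisfies $\mathbb E\|w^T-w^*\|^2\le\varepsilon$ whenever*

$$T\ge\max_{i\in[n]}\Big(\frac1{ap_i}+\frac{\|x_i\|}{p_i\sqrt{an\gamma\lambda}}\Big)\log\frac{N_0/((2\tau)^{-1}+\lambda)}{\varepsilon}.$$

**Remark 5.** *For $a=1$, this is Theorem 5 of ST without the hypothesis $p_i\le1/\sqrt n$. For uniform $p$ and any $a$, the leading factor is that of Zhang and Xiao (2015).*

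**Comparison with the proof of ST** The argument is shorter in three places.

1. ST pass from the virtual update to the actual one through three moment identities. We write one inequality that is valid for sampled and unsampled coordinates alike, and replace the sampling indicator by its mean.
2. ST expand the coupling into four bilinear terms and apply Young's inequality three times, in their (14)–(16) and (18). We leave the coupling as one inner product and complete one square.
3. ST need a second step-size condition and a second lemma, their Lemma 14, to bound their potential from below. This is the origin of their cap on $p_i$. We treat the end of the run as one more dual step, a jump to $\alpha^*$, which obeys the same estimate as every other step.

Their inequalities (15) and (16) also omit a factor $|K_t|$ when bounding the squared norm of a sum. This is the factor $m$ in (3). The step sizes of their Theorem 4 leave room for it, while those of their Theorem 5 do not.

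**Comparison with SPDHG** Chambolle et al. (2018) combine an ESO estimate, an inequality for the virtual update, and an expected contraction with a cross term (Lemmas 4.2, 4.4 and 5.2 of the arXiv version). In our proof, randomness enters at one line, and every other estimate holds along each sample path. Their ESO parameters can exploit structure in $X$, which neither ST nor we attempt.

## 4 Examples of Samplings

This section gives samplings covered by §3 and explains why the two corrections to ST are necessary. It is not used in the convergence proof. The negative results all use the instance

$$d=1,\qquad x_i=1,\qquad f_i(z)=\frac{z^2}{2\gamma},\qquad g(w)=\frac{w^2}2,\qquad\lambda=\gamma,\qquad p_i=\frac1n, \tag{5}$$

for which $w^*=0$ and $\alpha^*=0$. A complexity bound of the above form with leading factor $M_s$ implies

$$\sup_T\ e^{T/M_s}\,\mathbb E\|w^T-w^*\|^2<\infty. \tag{6}$$

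### 4.1 Sampling with prescribed probabilities

Including each $i$ independently with probability $ap_i$ gives an $(a,p)$-sampling. If $a$ is an integer and $\sum_ip_i=1$, systematic sampling (Madow, 1949) gives one with $|K_t|=a$. Partition $[0,a)$ into intervals of lengths $ap_i$, draw $U$ uniformly from $[0,1)$, and select the intervals containing $U,U+1,\ldots,U+a-1$.

### 4.2 Sampling with replacement

The set of values of $a$ independent draws from $p$ contains $i$ with probability $q_i=1-(1-p_i)^a$. For $a\ge2$ this is less than $ap_i$, and the stated rate is lost.

**Proposition 6.** *Consider (5) with the parameters (4), any $s>0$, and an integer $2\le a\le n$. Let $K_t$ be the set of values of $a$ independent uniform draws. If $\gamma$ is small enough and $\alpha_1^0\ne\alpha_2^0$, then (6) fails.*

These sets do form an $(a,q/a)$-sampling with $|K_t|\le a$. Hence Theorems 3 and 4 apply once $p$ is replaced by $q/a$ in the algorithm and its parameters. Since $q_i\ge1-e^{-ap_i}\ge(1-1/e)ap_i$, the leading factor is multiplied by at most $e/(e-1)$.

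### 4.3 Mini-batches with longer steps

Both cases below satisfy the hypotheses $a\le\sqrt n$ and $p_i\le1/(a\sqrt n)$ of Theorem 5 of ST.

**Proposition 7.** *Consider (5) with the parameters (4) and $s=\sqrt n$. The following hold for small enough $\gamma$ and a suitable starting point.*

*(i) If $a\ge3$ and $n=2a^2$, then $\mathbb E w^T$ is unbounded under every $(a,p)$-sampling.*

*(ii) If $a=2$, $n=100$, and the $K_t$ are drawn independently and uniformly from 50 fixed disjoint pairs, then (6) fails.*

## A Proofs

### A.1 Proof of Lemma 2

Write the errors and increments as

$$u^t=w^t-w^*,\qquad v^t=\alpha^t-\alpha^*,\qquad\delta^t=w^t-w^{t-1},\qquad h^t=\alpha^t-\alpha^{t-1},$$

with $\delta^0=0$. Let $\chi_i^t$ be the indicator of $i\in K_t$. Put $\pi_i=ap_i$, $c_i=x_i/(n\pi_i)$, $\gamma_i=\gamma/(n\pi_i)$ and $\|h\|_\sigma^2=\sum_ih_i^2/(a\sigma_i)$. In this notation, (3) reads

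$$4m\tau\|c_i\|^2\le\frac1{a\sigma_i},\qquad\frac1{2\tau}\le\theta\Big(\frac1{2\tau}+\lambda\Big),\qquad\omega_i-\pi_i\gamma_i\le\theta\omega_i. \tag{7}$$

The primal step sees the dual variables only through

$$z^t:=\tfrac1nX^\top(\bar\alpha^t-\alpha^*)=\sum_i(\pi_iv_i^{t-1}+h_i^t)\,c_i. \tag{8}$$

**One iteration.** Let $\varphi$ be $\mu$-strongly convex with $b^*\in\partial\varphi(y^*)$, and let $y^+$ minimize $\varphi(\cdot)-\langle b,\cdot\rangle+\|\cdot-y\|^2/(2\eta)$. Then $b-(y^+-y)/\eta\in\partial\varphi(y^+)$. Strong monotonicity of $\partial\varphi$ gives $\mu\|y^+-y^*\|^2\le\langle b-b^*-(y^+-y)/\eta,\ y^+-y^*\rangle$, that is,

$$\Big(\frac1{2\eta}+\mu\Big)\|y^+-y^*\|^2\le\frac{\|y-y^*\|^2-\|y^+-y\|^2}{2\eta}+\langle b-b^*,y^+-y^*\rangle.$$

Using (2), apply this to the primal step, and to the dual step with its objective divided by $n\pi_i$:

$$\begin{aligned}
\Big(\frac1{2\tau}+\lambda\Big)\|u^t\|^2&\le\frac{\|u^{t-1}\|^2-\|\delta^t\|^2}{2\tau}+\langle z^t,u^t\rangle,\\
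\omega_i(v_i^t)^2&\le(\omega_i-\chi_i^t\gamma_i)(v_i^{t-1})^2-\frac{(h_i^t)^2}{2a\sigma_i}-(\chi_i^tv_i^{t-1}+h_i^t)\langle c_i,u^{t-1}+\theta\delta^{t-1}\rangle.
\end{aligned}$$

The second line also holds for $i\notin K_t$, where it is an identity. In it, $\chi_i^t$ multiplies only quantities determined before $K_t$ is drawn, so in expectation it may be replaced by $\pi_i$. By (8), the last terms then sum to $-\langle z^t,u^{t-1}+\theta\delta^{t-1}\rangle$. Adding all the inequalities and using (7), we get

$$\mathbb EN_t\le\theta\,\mathbb EN_{t-1}+\mathbb E\Big[\langle z^t,\delta^t-\theta\delta^{t-1}\rangle-\frac{\|\delta^t\|^2}{2\tau}-\frac{\|h^t\|_\sigma^2}2\Big]. \tag{9}$$

**Summation by parts.** The case $T=0$ is trivial. Stop the run at $T\ge1$ and define $z^{T+1}:=0$ and $h^{T+1}:=-v^T$, which represent a final jump to $\alpha^*$. Unroll (9), collect the terms containing each $\delta^t$, and complete the square:

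$$\begin{aligned}
\mathbb EN_T-\theta^TN_0&\le\mathbb E\sum_{t=1}^T\theta^{T-t}\Big[\langle z^t-z^{t+1},\delta^t\rangle-\frac{\|\delta^t\|^2}{2\tau}-\frac{\|h^t\|_\sigma^2}2\Big]\\
&\le\mathbb E\sum_{t=1}^T\theta^{T-t}\Big[\frac\tau2\|z^t-z^{t+1}\|^2-\frac{\|h^t\|_\sigma^2}2\Big].
\end{aligned} \tag{10}$$

**Variation of $z$.** By (8),

$$z^t-z^{t+1}=\sum_i\big(r_ih_i^t-r_i'h_i^{t+1}\big)c_i,\qquad r_i=(1-\pi_i)\chi_i^t,\qquad r_i'=\begin{cases}\chi_i^{t+1}&(t<T),\\ \pi_i&(t=T).\end{cases}$$

The coefficients $r_i,r_i'$ lie in $[0,1]$. Their total is at most $2m$, because each mini-batch has at most $m$ elements and $\sum_i\pi_i=\mathbb E|K_1|\le m$. So Cauchy–Schwarz and (7) give

$$\frac\tau2\|z^t-z^{t+1}\|^2\le m\tau\sum_i\big((h_i^t)^2+(h_i^{t+1})^2\big)\|c_i\|^2\le\frac{\|h^t\|_\sigma^2+\|h^{t+1}\|_\sigma^2}4.$$

Since $\theta\le1$, the last bracket in (10) is at most $\frac14\big(\|h^{t+1}\|_\sigma^2-\theta\|h^t\|_\sigma^2\big)$. The weighted sum therefore telescopes to at most $\frac14\|h^{T+1}\|_\sigma^2=\frac14\|v^T\|_\sigma^2$. ∎

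### A.2 Proof of Theorems 3 and 4

Take $m=n$ for Theorem 3 and $m=a$ for Theorem 4, so that $ms^2=n$ in both cases. The parameters (4) satisfy

$$4m\tau\sigma_i\|x_i\|^2=an^2p_i\,\underline R\,\|x_i\|\le a(np_i)^2,\qquad\frac n{2a\sigma_i\gamma}=\frac{\|x_i\|}{sap_i\sqrt{\gamma\lambda}},\qquad\frac1{2\tau\lambda}=\max_i\frac{\|x_i\|}{sap_i\sqrt{\gamma\lambda}}.$$

As $ap_i\le1$, condition (3) holds. Since $\omega_i\ge1/(4a\sigma_i)$, Lemma 2 yields

$$\Big(\frac1{2\tau}+\lambda\Big)\mathbb E\|w^T-w^*\|^2\le\theta^TN_0\le e^{-T/M_s}N_0,$$

which gives both theorems. ∎

### A.3 Proof of Proposition 6

We first write out Algorithm 1 on (5). Put $\pi=a/n$, $\rho=s^2\pi/4$, $\mu=s\gamma/2$ and $\nu=\mu/(1+\mu)$. Then $\sigma_i=s/2$, $\tau=\pi s/2$ and $1/M_s=2\pi\nu/(1+\nu)$. As $\gamma\to0$, we have $\nu\to0$, $\theta\to1$ and

$$e^{-1/M_s}=1-2\pi\nu+\pi(2+2\pi)\nu^2+O(\nu^3). \tag{11}$$

Let $y_i^t=\tau\alpha_i^t$, $Y^t=\frac1n\sum_iy_i^t$ and $\eta^{t+1}=\frac1a\sum_i(y_i^{t+1}-y_i^t)$. The iteration is

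$$y_i^{t+1}=(1-\nu)(y_i^t-\rho\bar w^t)\ \ (i\in K_{t+1}),\qquad w^{t+1}=\frac{w^t+Y^t+\eta^{t+1}}{1+\pi\mu},\qquad Y^{t+1}=Y^t+\pi\eta^{t+1}. \tag{12}$$

With replacement, each coordinate is selected with probability $q=1-(1-1/n)^a<\pi$. Hence $\mathbb E(y_1^t-y_2^t)=(1-q\nu)^t(y_1^0-y_2^0)$.

Given the past, the outcomes $K_{t+1}=\{1\}$ and $K_{t+1}=\{2\}$ each have probability $n^{-a}$. The two resulting values of $w^{t+1}$ differ by a fixed nonzero multiple of $y_1^t-y_2^t$. Thus, for constants $c,c'>0$ independent of $t$,

$$\mathbb E(w^{t+1})^2\ge c\,\mathbb E(y_1^t-y_2^t)^2\ge c'(1-q\nu)^{2t}.$$

By (11) and $q<\pi$, we have $(1-q\nu)^2>e^{-1/M_s}$ for small $\gamma$, so (6) fails. The argument also applies with the misprinted factor $1/n$ in $\bar\alpha$, which changes only $c$ and $c'$. ∎

### A.4 Proof of Proposition 7

We keep the notation of §A.3, now with $\rho=a/4$. Let $S^t=(w^t,w^{t-1},Y^t)^\top$, where $w^{-1}=w^0$. Under an $(a,p)$-sampling, the conditional mean of $\eta^{t+1}$ given the past is $-\nu Y^t-(1-\nu)\rho\bar w^t=:\ell^\top S^t$. By (12),

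$$S^{t+1}=AS^t+\xi^{t+1}b,\qquad\xi^{t+1}:=\eta^{t+1}-\ell^\top S^t,$$

where the $\xi^t$ are martingale differences and $A,b,\ell$ are deterministic. As $\gamma\to0$,

$$A\to\begin{pmatrix}1-2\rho&\rho&1\\1&0&0\\-2\pi\rho&\pi\rho&1\end{pmatrix},\qquad b\to\begin{pmatrix}1\\0\\\pi\end{pmatrix},\qquad\ell\to\begin{pmatrix}-2\rho\\\rho\\0\end{pmatrix}.$$

*(i)* The limiting matrix has characteristic polynomial $\zeta(\zeta-1)^2+\rho(2\zeta-1)(\zeta-1+\pi)$. With $\pi=1/(2a)$, its value at $\zeta=-1$ is $(12a-35)/8>0$. So $A$ has an eigenvalue below $-1$ for small $\gamma$.

Suppose that $\mathbb Ew^t$ were bounded for every starting point. By (12), $(1-\nu)\mathbb EY^t$ is a fixed linear combination of $\mathbb Ew^{t+1}$, $\mathbb Ew^t$ and $\mathbb Ew^{t-1}$. Hence $\mathbb ES^t=A^tS^0$ would be bounded for every $S^0$ in the plane where the first two coordinates agree. The vector $A(0,0,1)^\top$ lies outside this plane and would also have a bounded orbit. The powers of $A$ would then be bounded, a contradiction.

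*(ii)* Here $\rho=1/2$ and $\pi=1/50$. Choose $y^0$ nonconstant but equal within each pair. Equality within pairs persists. If the selected pair has common value $y$, then $\xi^{t+1}=-\nu(y-Y^t)$, and the empirical variance $\frac1n\sum_i(y_i^t-Y^t)^2$ changes by

$$2\pi(y-Y^t)\eta^{t+1}+\pi(1-\pi)(\eta^{t+1})^2.$$

Write $V_t$ for the expectation of this variance. Then $\mathbb E(\xi^{t+1})^2=\nu^2V_t$ and

$$V_{t+1}=(1-2\pi\nu)V_t+\pi(1-\pi)\big(\nu^2V_t+\mathbb E(\ell^\top S^t)^2\big).$$

In particular, every $V_t$ is positive. Put $k_j=\ell^\top A^jb$. Orthogonality of martingale differences gives

$$\mathbb E(\ell^\top S^t)^2\ge\nu^2(k_0^2V_{t-1}+k_1^2V_{t-2})\qquad(t\ge2).$$

Let $\kappa=(1-\pi)(1+k_0^2+k_1^2)$ and $r=1-2\pi\nu+\pi\kappa\nu^2$. For small $\gamma$ we have $0<r<1$, and induction gives $V_t\ge cr^t$ with $c=\min_{j\le2}V_j/r^j>0$.

As $\gamma\to0$, we have $k_0\to-1$ and $k_1\to\frac12-\pi$. Therefore $\kappa\to0.98\cdot2.2304>2.04=2+2\pi$, and (11) shows that $r>e^{-1/M_s}$ for small $\gamma$. Finally,

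$$\mathbb E(w^{t+1})^2\ge\frac{\mathbb E(\xi^{t+1})^2}{(1+\pi\mu)^2}\ge\frac{c\,\nu^2r^t}{(1+\pi\mu)^2},$$

so (6) fails. ∎
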